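# On the Moment Growth of Matrix Products Driven by Sliding Windows: Application to SGD with Non-Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which moments of least-squares SGD stay bounded when its regressors are the overlapping windows, of large length $d$, of a non-Gaussian time series. For inputs of unit variance, the classical mean-square stability limit on the step size is about $2/d$. It is derived by treating the windows as independent. Our main result removes this assumption: the $L^p$ growth rate of the SGD matrix product is asymptotically the logarithm of the $L^{pd}$ norm of the spectral radius of one random matrix. It covers i.i.d. and hidden Markov inputs. We deduce that step sizes of order $1/d$ can be mean-square stable if and only if the input is sub-Gaussian, and in that case we identify the limiting tail index of the iterates. For Weibull-type inputs with exponent $\alpha<2$, the stability limit has order $d^{-2/\alpha}$ and we find its constant. For Laplace inputs it is asymptotic to $\mathrm e^2/(2d^2)$.

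## 1 Introduction

Let $(u_t)_{t\in\mathbb Z}$ be a stationary sequence in $\mathbb R^m$ with $\mathbb E\|u_0\|^2=1$. Let $x_t=(u_t,\dots,u_{t-d+1})\in\mathbb R^{md}$ be its window of length $d$, and let $y_t=\langle x_t,\theta^\star\rangle+\xi_t$. Stochastic gradient descent (SGD) with step size $\mu>0$ is the recursion
$$\theta_t=\theta_{t-1}+\mu x_t\{y_t-\langle x_t,\theta_{t-1}\rangle\}.\tag{1}$$
It is the basic online method for learning a linear model from a stream. In signal processing it is the LMS algorithm with a tapped delay line (Widrow and Hoff, 1960).

The admissible step sizes are understood when the $x_t$ are replaced by independent copies (Feuer and Weinstein, 1985). If their entries are i.i.d. centered scalars, then
$$\mathbb E(\mathrm I-\mu x_tx_t^\top)^2=\{1-2\mu+\mu^2(d-1+\mathbb Eu_0^4)\}\,\mathrm I .$$
The mean-square limit is thus $2/(d-1+\mathbb Eu_0^4)\sim2/d$ for every law with a fourth moment. With independent samples, the iterates are also known to have power-law tails (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021).

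Consecutive windows, however, share all but one of their entries. The problem of finding the true stability range goes back at least to Florian and Feuer (1986), who analyzed $d=2$ and found a smaller range. Douglas and Pan (1995) generate exact moment equations by computer for short filters. Nascimento and Sayed (1998) reduce the question to a matrix of size exponential in $d$ and extract a sufficient condition. Analyses of long filters, such as those of Butterweck (2001) and Rupp (2016), rest on approximations. We know of no published result that gives even the order in $d$ of the stability limit for an unbounded non-Gaussian input.

Put $\Gamma_{a:b}=(\mathrm I-\mu x_bx_b^\top)\cdots(\mathrm I-\mu x_ax_a^\top)$. Then
$$\theta_n-\theta^\star=\Gamma_{1:n}(\theta_0-\theta^\star)+\mu\sum_{t=1}^n\Gamma_{t+1:n}x_t\xi_t.\tag{2}$$
For $p>0$, let $\gamma_p^+$ and $\gamma_p^-$ be the upper and lower limits of $(np)^{-1}\log\mathbb E\|\Gamma_{1:n}\|^p$ as $n\to\infty$. The *tail index* of SGD is
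$$\kappa_d(\mu)=\sup\{p\ge0:\ \sup\nolimits_n\mathbb E\|\theta_n-\theta^\star\|^p<\infty\}.$$
The mean squared error is bounded if $\kappa_d(\mu)>2$ and unbounded if $\kappa_d(\mu)<2$.

**Contributions and Organization.**

- We reduce the growth and the stability of the infinite product to a single window (Theorem 1).
- For $0<\eta<2$, we show that $\kappa_d(\eta/d)$ stays away from zero if and only if the input is sub-Gaussian. It then converges to the value of an entropy minimization problem (Theorem 7).
- For tails $\exp(-y^\alpha)$ with $\alpha<2$, we prove $\kappa_d(\mu)\sim c_\alpha\mu^{-\alpha/2}/d$, with $c_\alpha=\alpha\mathrm e$ when $\alpha\le1$ (Theorem 8). For Laplace inputs, the independence assumption therefore overestimates the mean-square limit by a factor of order $d$.

Section 2 states and proves Theorem 1, and Section 3 applies it to SGD. The technical lemmas are proved in the appendices.

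**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for a random variable $Y$. For an interval $J=\{a,\dots,b\}$, $\Gamma_J=\Gamma_{a:b}$. The cyclic shift of $(\mathbb R^m)^d$ is $S(v_1,\dots,v_d)=(v_d,v_1,\dots,v_{d-1})$. The *energy* of a window is $\mathcal E(x)=\mu\|x\|^2$. For a set $\mathsf A$ of windows, $\mathbb P(\mathsf A)$ means $\mathbb P(x_0\in\mathsf A)$. The symbols $o(1)$ and $\sim$ refer to $d\to\infty$ unless stated otherwise.

## 2 Main Results

The following assumptions hold throughout.

**A1.** The sequence $(u_t)$ is stationary, and there is $\chi\ge1$ such that
$$\chi^{-1}\mathbb P(A)\mathbb P(B)\le\mathbb P(A\cap B)\le\chi\,\mathbb P(A)\mathbb P(B)$$
for all $A\in\sigma(u_t,t\le0)$ and $B\in\sigma(u_t,t\ge1)$.

**A2.** $\mathbb Eu_0=0$, $\mathbb E\|u_0\|^2=1$, and $\mathbb E[u_0u_0^\top]$ is invertible.

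**A3.** The $\xi_t$ are i.i.d., non-constant, independent of $(u_t)$, and have all moments. The initial point $\theta_0$ is deterministic.

Assumption A1 holds with $\chi=1$ for i.i.d. inputs. It also holds for a stationary hidden Markov model with finitely many states, positive transition probabilities and arbitrary emission laws.

Under A1, the joint law of past and future lies between $\chi^{-1}$ and $\chi$ times the product law. Hence, if $f_1,\dots,f_N\ge0$ depend on the inputs in disjoint intervals,
$$\chi^{-N}\prod_j\mathbb Ef_j\le\mathbb E\prod_jf_j\le\chi^N\prod_j\mathbb Ef_j,\qquad\mathbb E\prod_j(1+f_j)\le\prod_j(1+\chi\mathbb Ef_j).\tag{3}$$
The last bound follows by expanding the product.

**Example 1.** Let $m=1$ and $u_0=u_1=a$, with all other inputs zero. Let $w$ be the first basis vector. By induction, coordinate $j+1$ of $\Gamma_{1:j}w$ equals $(-\mu a^2)^j$ for $j<d$. Two adjacent large inputs can thus amplify the error by $(\mu a^2)^{d-1}$ as they travel through the window. With independent windows they would act only once.

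If the input has period $d$, then $x_{t+1}=Sx_t$, and the product is a power of one matrix:
$$\Gamma_{0:h-1}=S^h\mathbf A(x_0)^h,\qquad\mathbf A(x)=S^\top(\mathrm I-\mu xx^\top).\tag{4}$$
Let $\lambda(x)$ be the maximum of $1$ and the spectral radius of $\mathbf A(x)$. Clearly
$$1\le\lambda(x)\le\max\{1,\mathcal E(x)-1\}.\tag{5}$$
Our main theorem shows that this quantity also governs the moments of the random, aperiodic product.

**Theorem 1.** *Let $\mu=\mu_d>0$, $p=p_d>0$ and $q=pd$. Suppose that for some $B\ge1$,*
$$q/\log(d+1/\mu)\to\infty,\qquad\|\mathcal E(x_0)\|_{2q}\le B\ \text{ for all large }d.\tag{6}$$
*Fix $\delta\in(0,1)$ and put $\beta_d=\|\lambda(x_0)\mathbb 1\{\mathcal E(x_0)>2-\delta\}\|_q$.*

*(a) For both signs, $\max\{\gamma_p^\pm,0\}=\log\|\lambda(x_0)\|_{pd}+o(1)$.*

*(b) If $\limsup\beta_d<1$, then $\gamma_p^+<0$ for all large $d$. If moreover $u_0$ has all moments, then $\kappa_d(\mu)\ge p$.*

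*(c) If $\liminf\beta_d>1$, then for all large $d$, $\mathbb E\|\theta_n-\theta^\star\|^p$ grows exponentially in $n$. In particular $\kappa_d(\mu)\le p$.*

Moment stability of products with dependent, unbounded factors was established by Guo et al. (1997), Priouret and Veretennikov (1998) and Durmus et al. (2021). Those results apply to more general factors and give sufficient step sizes, without matching lower bounds. Bresler et al. (2020) and Mou et al. (2021) give guarantees for Markovian data in terms of the mixing time. Their general bounds use bounded or truncated data, which removes the events of Example 1. Li and Wu (2026) exhibit dependent designs for which SGD has no stationary moments at all. Theorem 1 uses the shift structure to obtain upper and lower bounds that meet.

### 2.1 Proof of Theorem 1

We first describe $\lambda$ in a way that does not involve $d$. Let $\mathcal K_R=[-R,R]^{\{1,2,\dots\}}$, which is compact in the product topology. For $g\in\mathcal K_R$ and $|z|<1$, put
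$$D_g(z)=1+\sum_{k\ge1}g_kz^k,\qquad\lambda(g)=\max\big(\{1\}\cup\{1/|z|:D_g(z)=0\}\big).$$
For a window $x$, let $g_k(x)=\mu\langle x,S^kx\rangle$, so that $|g_k(x)|\le\mathcal E(x)$. The rank-one determinant formula gives
$$\det(\mathrm I-z\mathbf A(x))=\det(\mathrm I-zS^\top)\,D_{g(x)}(z).$$
Hence $\lambda(x)=\lambda(g(x))=\lambda(Sx)$. The function $1/D_g$ is the classical transfer function of LMS. It is exact for periodic inputs (Elliott and Darlington, 1985) and was proposed as an approximation for other inputs by Clarkson and White (1987).

By Hurwitz's theorem, $\lambda$ is continuous on $\mathcal K_R$, and so uniformly continuous. Thus for all $R,\varepsilon>0$ there are $K$ and $\nu>0$ such that
$$g,g'\in\mathcal K_R,\quad\max_{k\le K}|g_k-g'_k|\le\nu\quad\Longrightarrow\quad|\log\lambda(g)-\log\lambda(g')|\le\varepsilon.\tag{7}$$

**Step 1: Bounding the product window by window.** For $\varepsilon>0$ and $R>2$, define
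$$F(x)=\begin{cases}1,&\mathcal E(x)\le2-\delta,\\ \mathrm e^{2\varepsilon}\lambda(x),&2-\delta<\mathcal E(x)\le R,\\ \mathrm e^{2\varepsilon}\mathcal E(x),&\mathcal E(x)>R.\end{cases}$$
Call an interval $J$ *bad* if $\mathcal E(x_t)>2-\delta$ for some $t\in J$.

**Lemma 2.** *There is $C_1=C_1(\varepsilon,\delta,R)\ge1$ such that, for all $d$, $\mu$, input sequences and intervals $J$ with $|J|\le d$,*
$$\|\Gamma_J\|\le C_1^{\mathbb 1\{J\text{ bad}\}}\prod_{t\in J}F(x_t).$$

Windows whose times agree modulo $d$ are disjoint. We apply Hölder's inequality to the $d$ residue classes, a standard device (compare Finner, 1992), and then use (3). For every $s>0$ this gives
$$\mathbb E\prod_{t=1}^{Nd}F(x_t)^s\le\{1+\chi\mathbb E[F(x_0)^{sd}-1]\}^N\le\{\chi\mathbb EF(x_0)^{sd}\}^N.\tag{8}$$
By (6), $\mathbb E[\mathcal E^q;\mathcal E>R]\le(B^2/R)^q$. So if $R\ge B^2$, then $\mathbb EF^q\le2\mathrm e^{2\varepsilon q}\mathbb E\lambda^q$. Lemma 2 and (8) with $s=p$ yield
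$$\gamma_p^+\le\log\|\lambda(x_0)\|_q+2\varepsilon+d^{-1}\log C_1+q^{-1}\log(2\chi).$$
This proves the upper bound in (a).

**Step 2: Contraction.** By A2, the support of $u_0$ contains the vertices of a nondegenerate simplex. Let $4a$ be its width. For every unit vector $v$ and every $b\in\mathbb R$, the ball of radius $a$ about some vertex lies in $\{y:|\langle y,v\rangle-b|\ge a\}$. The probabilities of these sets therefore have a positive lower bound.

A unit vector $w\in(\mathbb R^m)^d$ has a component of norm at least $d^{-1/2}$. Use A1 to decouple the corresponding input from the earlier and later ones. We obtain $\pi_0>0$, independent of $d$ and $w$, such that
$$\mathbb P(|\langle x_0,w\rangle|\ge a/\sqrt d)\ge\chi\pi_0.$$

Fix a unit vector $w$, and put $w_t=\Gamma_{1:t}w$ and $J_k=\{(k-1)d+1,\dots,kd\}$. Let
$$G_k=\{|\langle x_{kd},w_{(k-1)d}\rangle|\ge a\|w_{(k-1)d}\|/\sqrt d\}.$$
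The window $x_{kd}$ contains only inputs that arrive after time $(k-1)d$. So $G_k$ has probability at least $\pi_0$ conditionally on the inputs up to that time.

Suppose $J_k$ is not bad, and let $\phi_t=\langle x_t,w_{t-1}\rangle$. Then
$$\|w_{(k-1)d}\|^2-\|w_{kd}\|^2=\mu\sum_{t\in J_k}(2-\mathcal E(x_t))\phi_t^2\ge\delta\mu\sum_{t\in J_k}\phi_t^2,$$
$$|\langle x_{kd},w_{(k-1)d}\rangle|=\Big|\phi_{kd}+\sum_{t\in J_k,\,t<kd}\mu\langle x_{kd},x_t\rangle\phi_t\Big|\le2\sqrt d\Big(\sum_{t\in J_k}\phi_t^2\Big)^{1/2}.$$
On $G_k$, the norm therefore shrinks by a factor $\mathrm e^{-\sigma}$, where $\sigma=\delta\mu a^2/(8d^2)$. Since (6) gives $\mu d\le B$, we have $\sigma\le1$ for large $d$. Combining this with Lemma 2, for $(N-1)d<n\le Nd$,
$$\|w_n\|\le\prod_{t=1}^{Nd}F(x_t)\cdot\prod_{k=1}^N(\mathrm eC_1)^{\mathbb 1\{J_k\text{ bad}\}}\cdot\prod_{k=1}^{N-1}\mathrm e^{-\sigma\mathbb 1_{G_k}}.\tag{9}$$

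Now suppose that $\beta_d\le\beta<1$ for large $d$. Choose $\omega\in(1,3/2]$, $\varepsilon$ and $R$ so that
$$\bar\beta:=\mathrm e^{2\varepsilon\omega}\max\{\beta^{2-\omega}B^{2(\omega-1)},\,B^2R^{-1/2}\}<1.$$
On $\{\mathcal E>2-\delta\}$ we have $\lambda\le\mathcal E$. Interpolating between the moments $q$ and $2q$ gives $\mathbb E[F^{q\omega}-1]\le2\bar\beta^q$. Also, $\lambda\ge1$ gives $\mathbb P(J_k\text{ bad})\le d\beta^q$.

Raise (9) to the power $p$ and apply Hölder's inequality with exponents $\omega,\omega',\omega'$, where $1/\omega+2/\omega'=1$. Bound the first factor by (8). For the second, separate even and odd $k$ by Cauchy–Schwarz and use (3). For the third, condition successively. The result is
$$\limsup_{n\to\infty}\frac1N\log\mathbb E\|w_n\|^p\le2\chi\bar\beta^q+\chi d(\mathrm eC_1)^{2\omega'q/d}\beta^q-\frac{\pi_0}{2\omega'}\min\{\sigma p\omega',1\}.$$
For large $d$, the positive terms are at most $\mathrm e^{-cq}$ for some $c>0$. Since $p\ge1/d$, the negative term has size at least $c'\mu/d^3$ for some $c'>0$. By (6), the sum is negative for large $d$. Letting $w$ run through a basis gives $\gamma_p^+<0$.

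If $u_0$ has all moments and $p'<p$, Hölder's inequality shows that the $p'$-th moment of term $t$ in (2) decays geometrically in $n-t$. Hence $\kappa_d(\mu)\ge p$, and (b) is proved.

**Step 3: Sustaining the growth of one window.** Repeating a window exactly is far too unlikely to be useful. The next lemma shows that nearly the same correlations can be sustained at a cost that is only polynomial in $d$ per block.

**Lemma 3.** *Given $R,K,\nu$, there are $C_2,d_0$ with the following property. For $d\ge d_0$ and $\mu>0$, every $S$-invariant Borel set $\mathsf A\subset\{\mathcal E\le R\}$ has a Borel subset $\mathsf A'$ with $\mathbb P(\mathsf A')\ge d^{-C_2}\mathbb P(\mathsf A)$ such that, if $v\in\mathsf A'$, $g=g(v)$ and $x_{jd}\in\mathsf A'$ for all $j\in\mathbb Z$, then*
$$\mathcal E(x_t)\le2R,\qquad|\mu\langle x_t,x_{t+k}\rangle-g_k|\le\nu\qquad(t\in\mathbb Z,\ 1\le k\le K).\tag{10}$$

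**Lemma 4.** *Given $R$, $\ell>1$ and $\varepsilon>0$, there are $K,\nu,c_0>0$, independent of $d$ and $\mu$, with the following property. If $g\in\mathcal K_R$, $\lambda(g)\ge\ell$ and (10) holds, then $\sqrt\mu\,\|\Gamma_{1:n}x_0\|\ge c_0(\mathrm e^{-\varepsilon}\ell)^n$ for all $n$.*

Let $\mathsf A_{R,\ell}=\{x:\mathcal E(x)\le R,\ \lambda(x)\ge\ell\}$. This set is $S$-invariant. The following bound does not require (6).

**Proposition 5.** *Given $R$, $\ell>1$ and $\varepsilon>0$, there are $C,d_0$ such that, for all $d\ge d_0$ and $\mu,p>0$, both $\gamma_p^-$ and $\liminf_n(np)^{-1}\log\mathbb E\|\theta_n-\theta^\star\|^p$ are at least*
$$\log\ell-\varepsilon+\frac{\log\mathbb P(\mathsf A_{R,\ell})-C\log d}{pd}.$$

*Proof.* Take $K,\nu$ from Lemma 4 and $\mathsf A'\subset\mathsf A_{R,\ell}$ from Lemma 3. Let $N=\lceil n/d\rceil$. By (3), the windows $x_0,x_d,\dots,x_{Nd}$ all lie in $\mathsf A'$ with probability at least $(\mathbb P(\mathsf A')/\chi)^{N+1}$.

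On this event, replace all other blocks of the input by an element of $\mathsf A'$. This changes neither $x_0$ nor $\Gamma_{1:n}$, and Lemma 4 applies. Since $\sqrt\mu\|x_0\|\le\sqrt R$, the bound on $\gamma_p^-$ follows.

For the iterates, replace $\xi_1$ in (2) by an independent copy $\xi_1'$ and subtract. This gives
$$2^{p+1}\mathbb E\|\theta_n-\theta^\star\|^p\ge\mu^p\,\mathbb E|\xi_1-\xi_1'|^p\,\mathbb E\|\Gamma_{2:n}x_1\|^p,$$
and stationarity concludes the proof. ∎

**Step 4: Summing over the levels of $\lambda$.** Let $R>2$ and $j_*=\lceil\varepsilon^{-1}\log R\rceil$. By (5) and (6), for any event $G$,
$$\mathbb E[\lambda^q;G]\le\sum_{j=0}^{j_*}\mathrm e^{(j+1)\varepsilon q}\,\mathbb P(x_0\in\mathsf A_{R,\mathrm e^{j\varepsilon}},\,G)+(B^2/R)^q.\tag{11}$$
Take $G$ to be the whole space and $R\ge B^2$, and apply Proposition 5 to each $j\ge1$. We obtain
$$\log\|\lambda(x_0)\|_q\le\max\{\gamma_p^-,0\}+2\varepsilon+o(1),$$
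which completes (a). The same inequality holds with the growth rate of the iterates in place of $\gamma_p^-$. As $\|\lambda(x_0)\|_q\ge\beta_d$, this proves (c). ∎

## 3 Application to Stochastic Gradient Descent

We use Theorem 1(b) in the following form.

**Corollary 6.** *Assume (6) and that $u_0$ has all moments. Suppose there are $\delta\in(0,1)$, $c>0$ and $\vartheta>1$ such that, for all $R>2$ and $\ell>1$,*
$$\limsup\mathbb P(\mathcal E(x_0)>2-\delta)^{1/q}\le\mathrm e^{-c},\qquad\limsup\mathbb P(\mathsf A_{R,\ell})^{1/q}\le\ell^{-\vartheta}.$$
*Then $\gamma_p^+<0$ and $\kappa_d(\mu)\ge p$ for large $d$.*

*Proof.* Use (11) with $G=\{\mathcal E(x_0)>2-\delta\}$, together with
$$\min\{\mathrm e^{-c},\mathrm e^{-\vartheta j\varepsilon}\}\le\mathrm e^{-j\varepsilon}\mathrm e^{-c(1-1/\vartheta)}.$$
Letting $\varepsilon\to0$ and $R\to\infty$ gives $\limsup\beta_d\le\mathrm e^{-c(1-1/\vartheta)}<1$. ∎

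### 3.1 Step Sizes of Order $1/d$

Call the input *sub-Gaussian* if $\mathbb E\exp(s\|u_0\|^2)<\infty$ for some $s>0$. For a stationary ergodic law $Q$ on $(\mathbb R^m)^{\mathbb Z}$ with finite second moments, let
$$r_k(Q)=\mathbb E_Q\langle u_0,u_k\rangle,\qquad H(Q)=\limsup_nn^{-1}\mathrm{KL}(Q_n\|\mathbb P_n).$$
Here $Q_n$ and $\mathbb P_n$ are the laws of $n$ consecutive inputs. With $r(Q)=(r_k(Q))_{k\ge1}$ and $\inf\emptyset=\infty$, define
$$\kappa(\eta)=\inf\Big\{\frac{H(Q)}{\log\lambda(\eta\,r(Q))}:\ \lambda(\eta\,r(Q))>1\Big\}.$$

**Theorem 7.** *(a) If the input is sub-Gaussian and $0<\eta<2$, then $\kappa_d(\eta/d)\to\kappa(\eta)\in(0,\infty]$. Moreover $\kappa(\eta)\to\infty$ as $\eta\to0$. For i.i.d. inputs, $\eta\kappa(\eta)$ is non-increasing on $(0,2)$.*

*(b) If the input is not sub-Gaussian, then $\liminf_d\kappa_d(\eta/d)=0$ for every $\eta>0$.*

Thus some step size $\eta/d$ keeps the mean squared error bounded for all large $d$ if and only if the input is sub-Gaussian.

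Even among bounded inputs, the limit depends on the law. Random signs give $\kappa(\eta)=\infty$ for $\eta<2$, since no factor expands. Now let the $u_t$ be i.i.d., equal to $\pm s^{-1/2}$ with probability $s/2$ each and zero otherwise. Taking for $Q$ a constant sequence gives
$$\kappa(\eta)\le\frac{\log(2/s)}{\log(\eta/s-1)}\qquad(\eta>2s).$$
For any fixed $\eta$, this is below $2$ when $s$ is small.

*Proof of (a).* Put $\mu=\eta/d$.

*Upper bound.* Let $p>\kappa(\eta)$. Choose $Q$ and $1<\ell<\lambda(\eta r(Q))$ with $H(Q)<p\log\ell$, and let $R>\eta r_0(Q)$. Under $Q$, the ergodic theorem gives $\mathcal E(x_0)\to\eta r_0(Q)$ and $g_k(x_0)\to\eta r_k(Q)$ in probability. By (7), $Q_d(\mathsf A_{R,\ell})\to1$. The inequality
$$\mathrm{KL}(Q_d\|\mathbb P_d)\ge Q_d(\mathsf A)\log(1/\mathbb P(\mathsf A))-\log2$$
then gives $\log\mathbb P(\mathsf A_{R,\ell})\ge-d\{H(Q)+o(1)\}$. By Proposition 5, $\kappa_d(\mu)\le p$ for large $d$.

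*Lower bound.* Let $p<\kappa'<\kappa(\eta)$. Lemma 9 in Appendix B gives (6) and the first hypothesis of Corollary 6, with $\delta=(2-\eta)/2$.

For the second hypothesis, fix $R$, $\ell>1$ and $\varepsilon<\log\ell$. We may suppose that $\mathbb P(\mathsf A_{R,\ell})>0$. Take $K,\nu$ from (7) and $\mathsf A'$ from Lemma 3. Concatenate independent blocks with law $\mathbb P_d(\cdot\mid\mathsf A')$, and shift time by an independent uniform element of $\{1,\dots,d\}$. The resulting law $Q$ is stationary and ergodic.

We have $\eta r_0(Q)\le R$. Taking expectations in (10) shows that $\eta r_k(Q)$ is within $\nu$ of $g_k(v)$ for $k\le K$ and $v\in\mathsf A'$. Hence $\lambda(\eta r(Q))\ge\mathrm e^{-\varepsilon}\ell$. By A1, the density $\mathrm dQ_n/\mathrm d\mathbb P_n$ is at most $(\chi/\mathbb P(\mathsf A'))^{n/d+2}$. Therefore
$$\kappa'(\log\ell-\varepsilon)\le H(Q)\le d^{-1}\log\{\chi d^{C_2}/\mathbb P(\mathsf A_{R,\ell})\}.$$
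As $\varepsilon$ is arbitrary, Corollary 6 applies with $\vartheta=\kappa'/p$. This proves the convergence.

*Properties of $\kappa$.* For $p\le1/2$, Cauchy–Schwarz and Lemma 9 give
$$\beta_d\le\|\mathcal E\|_d\,\mathbb P(\mathcal E>2-\delta)^{1/(2pd)}\le C\mathrm e^{-c/p},$$
where $C$ and $c>0$ do not depend on $p$. So Theorem 1(b) applies for small $p$, and $\kappa(\eta)>0$. For any fixed $p$, we also have $\beta_d\le\|\mathcal E\|_{pd}\le C\eta(1+p)$, with $C$ independent of $\eta$. So $\kappa(\eta)\to\infty$ as $\eta\to0$.

Finally, let the inputs be i.i.d. and $\eta<\eta'<2$. Repeat the upper bound with $\mu=\eta'/d$, drawing $\lfloor d\eta/\eta'\rfloor$ consecutive entries from $Q$ and the others independently from $\mathbb P$. The energy converges to a finite limit, and again $g_k(x_0)\to\eta r_k(Q)$ for $k\ge1$. The relative entropy is at most $(\eta/\eta')d\{H(Q)+o(1)\}$. Hence $\kappa(\eta')\le(\eta/\eta')\kappa(\eta)$.

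*Proof of (b).* For every $\epsilon>0$, there are vectors $a$ of arbitrarily large norm with
$$\mathbb P(\|u_0-a\|\le\|a\|/100)\ge\mathrm e^{-\epsilon\|a\|^2}.$$
Otherwise, covering each dyadic shell by a bounded number of such balls would show that $u_0$ is sub-Gaussian.

Put $L=2\cdot10^4\eta+20$ and $d=\lfloor\eta\|a\|^2/L\rfloor$, so that $N:=\mu\|a\|^2\in[L,2L]$. Consider the event that the first two entries of $x_0$ lie in the above ball and the remaining entries have total energy at most $2\eta$. By (3) and Markov's inequality, its probability is at least $\frac12\chi^{-3}\exp(-4\epsilon Ld/\eta)$.

On this event, $x_0=(a,a,0,\dots,0)+y$ with $\mathcal E(y)\le3\cdot10^{-4}N$. So $g_1(x_0)\ge0.9N$ and $\mathcal E(x_0)\le3N$, and
$$D_{g(x_0)}(-1/10)\le1-0.09N+N/30<0.$$
Since $D_{g(x_0)}(0)=1$, we get $x_0\in\mathsf A_{6L,10}$. Proposition 5 with $\varepsilon=1$ gives a growth rate of at least $\log10-1-4\epsilon L/(\eta p)-o(1)$ along these $d$. For any $p>0$, this is positive when $\epsilon$ is small. ∎

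### 3.2 Inputs with Heavier Tails

**A4.** We have $m=1$, and $\psi(y)=-\log\mathbb P(|u_0|\ge y)$ is regularly varying at infinity with index $\alpha\in(0,2)$. For both signs, $-\log\mathbb P(\pm u_0\ge y)/\psi(y)\to1$ as $y\to\infty$.

For a finitely supported real sequence $a$, let $r_k(a)=\sum_ia_ia_{i+k}$ and $r(a)=(r_k(a))_{k\ge1}$. Define
$$c_\alpha=\inf\Big\{\frac{\sum_i|a_i|^\alpha}{\log\lambda(r(a))}:\ \lambda(r(a))>1\Big\}.$$

**Theorem 8.** *Assume A4. Let $\mu=\mu_d>0$ satisfy $d\mu\to0$ or, if the inputs are i.i.d., only $\limsup d\mu<2$. Then*
$$\kappa_d(\mu)\sim c_\alpha\,\frac{\psi(\mu^{-1/2})}{d}.$$
*Moreover, $c_\alpha=\alpha\mathrm e$ for $\alpha\le1$, and $\alpha\mathrm e/2\le c_\alpha<\alpha\mathrm e$ for $1<\alpha<2$.*

The sequence $\mu_d$ is arbitrary. So for i.i.d. inputs the equivalence is uniform over $0<\mu\le\eta/d$, for any $\eta<2$. If $\psi(y)$ is asymptotic to $by^\alpha$, the $p$-th moment therefore changes from bounded to unbounded at
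$$\mu\sim\Big(\frac{b\,c_\alpha}{pd}\Big)^{2/\alpha}.$$

Unit-variance Laplace inputs have $\psi(y)=\sqrt2\,y$. Their mean-square limit is asymptotic to $\mathrm e^2/(2d^2)$, whereas independent windows give $2/(d+5)$. At the customary step size $\eta/d$, the tail index is asymptotic to $\mathrm e\sqrt{2/(\eta d)}$, which tends to zero.

*Proof.* The statements on $c_\alpha$ are Lemma 11. Put $b=\mu^{-1/2}$, and for a constant $\kappa'>0$ let $q=\kappa'\psi(b)$ and $p=q/d$. Lemma 10(iii) gives (6) and the first hypothesis of Corollary 6.

We also use the other objects of Lemma 10. The vector $x^{(3)}$ keeps the entries of $x_0$ that exceed $\tau b$ in modulus, and $T$ is the sum of $\psi(|u_i|)$ over those entries. The event $G$ has $\mathbb P(G^c)\le2\mathrm e^{-L\psi(b)}$. On $G$, the other entries have a small effect on $g_1,\dots,g_K$.

*Case $\kappa'<c_\alpha$.* Fix $R$, $\ell>1$ and $\varepsilon<\log\ell$, and take $L>c_\alpha\log\ell$. On $\mathsf A_{R,\ell}$, the vector $x^{(3)}$ has at most $R/\tau^2$ nonzero entries. For large $d$ it therefore has $K$ cyclically consecutive zeros. Cutting $x^{(3)}/b$ there produces a sequence $a$ with $r(a)\in\mathcal K_R$ and $r_k(a)=g_k(x^{(3)})$ for $k\le K$.

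Choose $K$ large and $\nu$ small in Lemma 10(ii). Then (7) gives $\lambda(r(a))\ge\mathrm e^{-\varepsilon}\ell$ on $G\cap\{x_0\in\mathsf A_{R,\ell}\}$. Hence $\sum_i|a_i|^\alpha\ge c_\alpha(\log\ell-\varepsilon)$ on this event. Since $\psi(yb)/\psi(b)\to y^\alpha$ uniformly for $y\in[\tau,\sqrt R]$, it follows that
$$T\ge(1-o(1))\,c_\alpha(\log\ell-\varepsilon)\,\psi(b).$$
Apply Markov's inequality with Lemma 10(i), and then let $\varepsilon\to0$. We get
$$\limsup\psi(b)^{-1}\log\mathbb P(\mathsf A_{R,\ell})\le-c_\alpha\log\ell.$$
Corollary 6 with $\vartheta=c_\alpha/\kappa'$ gives $\kappa_d(\mu)\ge p$ for large $d$.

*Case $\kappa'>c_\alpha$.* Choose $a$, supported on positive indices, and $1<\ell<\lambda(r(a))$ such that $\sum_i|a_i|^\alpha<\kappa'\log\ell$. Take $L>\sum_i|a_i|^\alpha$, and take $\tau$ smaller than every nonzero $|a_i|$.

Let $G'$ be the event that entry $i$ of $x_0/b$ lies between $a_i$ and $(1+\nu)a_i$ whenever $a_i\ne0$. By A4 and (3),
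$$\log\mathbb P(G')=-\Big\{\sum_i|a_i|^\alpha+o(1)\Big\}\psi(b).$$
Given $G'$, the probability that some other entry exceeds $\tau b$ in modulus is $O(d\,\mathrm e^{-\psi(\tau b)})=o(1)$, again by (3). Also $\mathbb P(G^c)=o(\mathbb P(G'))$.

On the rest of $G'$, we have $\mathcal E(x_0)\le R:=4+4\sum_ia_i^2$. There, for $k\le K$, Lemma 10(ii) gives $|g_k(x_0)-r_k(a)|\le C\sqrt\nu$, with $C$ depending only on $a$. For $K$ large and $\nu$ small, (7) shows that $x_0\in\mathsf A_{R,\ell}$.

Proposition 5 now gives a growth rate of at least $\log\ell-\varepsilon-\sum_i|a_i|^\alpha/\kappa'-o(1)$. This is positive for small $\varepsilon$, so $\kappa_d(\mu)\le p$ for large $d$. ∎

**Conclusions.** For long windows, the moments of SGD are governed by the spectral radius of a rank-one perturbation of the cyclic shift. The stability limit depends on the law of the input, and its order in $d$ changes when the tails are heavier than Gaussian. Our results are asymptotic in $d$, and we have not optimized the decay rate in the stable regime. Autoregressive inputs with unbounded innovations generally violate A1 and are not covered.

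## Appendix A. Proofs for Theorem 1

### A.1 Proof of Lemma 2

*A spectral radius formula that is uniform in $d$.* Let $\mathcal E(x)\le R$ and $U=(\mathrm I-zS^\top)^{-1}$. The Sherman–Morrison formula gives
$$(\mathrm I-z\mathbf A(x))^{-1}=U-\frac{z\mu\,US^\top xx^\top U}{D_{g(x)}(z)}.$$
The set $\{(g,z):g\in\mathcal K_R,\ |z|\le\mathrm e^{-\varepsilon/2}/\lambda(g)\}$ is compact. On it, $|D_g(z)|$ is continuous and positive, hence bounded below, and $\|U\|\le(1-\mathrm e^{-\varepsilon/2})^{-1}$. Cauchy's estimate gives $\|\mathbf A(x)^h\|\le C(\varepsilon,R)(\mathrm e^{\varepsilon/2}\lambda(x))^h$. We can therefore fix $h=h(\varepsilon,R)$ such that
$$\|\mathbf A(x)^h\|+1\le(\mathrm e^\varepsilon\lambda(x))^h\qquad\text{whenever }\mathcal E(x)\le R.\tag{12}$$

*Regular times.* Suppose $J$ contains times with $\mathcal E(x_t)\le R$, and let $t_0$ and $t_1$ be the first and last of them. Put
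$$b_t=\mu\sum_{i=1}^h\|u_{t+i}-u_{t+i-d}\|^2.$$
Call $t\in J$ *regular* if $\mathcal E(x_t)\le R$, $t\le t_1-h$ and $b_t\le\nu$, where $\nu$ is chosen below. Since $t_1-t_0<d$,
$$\sum_{t=t_0}^{t_1-h}b_t\le2h\{\mathcal E(x_{t_0})+\mathcal E(x_{t_1})\}\le4hR.$$
So at most $n_0=h+4hR/\nu$ times in $J$ have energy at most $R$ without being regular.

For regular $t$ and $0\le j<h$, we have $\mathcal E(x_{t+j}-S^jx_t)\le\nu$. Using (4) and (7), choose $\nu=\nu(\varepsilon,\delta,R)$ so small that the following hold whenever $t$ is regular and $\mathcal E(x_t)>2$:
$$\|\Gamma_{t:t+h-1}-S^h\mathbf A(x_t)^h\|\le1,\qquad\mathcal E(x_{t+j})>2-\delta,\qquad\lambda(x_{t+j})\ge\mathrm e^{-\varepsilon}\lambda(x_t).$$
By (12) and (5), for such $t$,
$$\|\Gamma_{t:t+h-1}\|\le\prod_{j=0}^{h-1}\mathrm e^{2\varepsilon}\lambda(x_{t+j})\le\prod_{j=0}^{h-1}F(x_{t+j}).\tag{13}$$

*Conclusion.* Scan $J$ from left to right.

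- If $\mathcal E(x_t)\le2$ or $\mathcal E(x_t)>R$, the factor at $t$ has norm at most $F(x_t)$. Advance by one.
- If $2<\mathcal E(x_t)\le R$ and $t$ is regular, use (13). Advance by $h$.
- Otherwise the factor has norm at most $R$. Advance by one.

The last case occurs at most $n_0$ times, and only when $J$ is bad. The lemma follows with $C_1=R^{n_0}$. ∎

### A.2 Proof of Lemma 3

Write a window in time order as $v=(v_1,\dots,v_d)$. Call it *aligned* if $\mu\sum_{i>d-K}\|v_i\|^2\le KR/d$. By averaging, every element of $\mathsf A$ has an aligned cyclic shift. A cyclic shift exchanges two segments of the window. So by A1 and stationarity, the law of $S^jx_0$ is at most $\chi^2$ times that of $x_0$. The aligned elements of $\mathsf A$ therefore have probability at least $\mathbb P(\mathsf A)/(\chi^2d)$.

For $k\le K$, define the *profile*
$$f_k^v(n)=\mu\sum_{i\le\min(n,d-k)}\langle v_i,v_{i+k}\rangle,\qquad0\le n\le d.$$
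It starts at zero and has total variation at most $R$. Starting from $n=0$, mark the successive points at which it differs by more than $\nu/12$ from its value at the previous mark. There are at most $12R/\nu$ such points. Record their positions, and their values rounded to $(\nu/12)\mathbb Z$.

Over all $k\le K$, there are at most $d^C$ possible records, with $C=C(R,K,\nu)$. Two windows with the same record have profiles within $\nu/3$ of each other, uniformly in $n$. Let $\mathsf A'$ consist of the aligned elements of $\mathsf A$ that have the most probable record. It satisfies the required probability bound.

Now suppose that every block $v^{(j)}$, that is $x_{jd}$ in time order, lies in $\mathsf A'$. Each window meets at most two blocks, so $\mathcal E(x_t)\le2R$. Let $t=jd+n$ with $0\le n<d$, and write
$$\mu\langle x_t,x_{t+k}\rangle=\mu\sum_{i=t-d+1}^t\langle u_i,u_{i+k}\rangle.$$
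The pairs that lie within one block contribute
$$f_k^{v^{(j)}}(d)-f_k^{v^{(j)}}(n)+f_k^{v^{(j+1)}}(n),$$
which is within $2\nu/3$ of $f_k^v(d)$. By alignment and Cauchy–Schwarz, the other pairs contribute at most $2R\sqrt{K/d}$ in modulus. In the same way, $|g_k(v)-f_k^v(d)|\le R\sqrt{K/d}$. So (10) holds once $3R\sqrt{K/d}\le\nu/3$. ∎

### A.3 Proof of Lemma 4

First fix $g$, and let $\zeta$ be a zero of $D_g$ with $|\zeta|=1/\lambda(g)$. Choose $\rho$ with $|\zeta|<\rho<\min\{1,\mathrm e^\varepsilon/\ell\}$ such that $D_g$ has no zero on the circle $|z|=\rho$. We work in the Banach space of complex sequences $(y_t)_{t\ge0}$ with norm $\sup_t\rho^{-t}|y_t|$. Define
$$(\mathcal Dy)_t=y_t+\sum_{k\ge1}g_ky_{t+k},\qquad(\Delta y)_t=\sum_{k\ge1}\{\mu\langle x_t,x_{t+k}\rangle-g_k\}y_{t+k}.$$
The sequence $y^0=(\zeta^t)$ has norm one and satisfies $\mathcal Dy^0=0$.

Near the circle, $1/D_g(z)=\sum_{j\in\mathbb Z}a_jz^j$ with $\sum_j|a_j|\rho^j<\infty$. Extending sequences by zero to negative indices, the formula $(\mathcal R_0y)_t=\sum_ja_jy_{t+j}$ defines a bounded right inverse of $\mathcal D$. So does $\mathcal Ry=\mathcal R_0y-(\mathcal R_0y)_0\,y^0$, which in addition satisfies $(\mathcal Ry)_0=0$.

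By (10), $\|\Delta\|\le(\nu+3R\rho^K)/(1-\rho)$. Choose $K$ and $\nu$ so that $\|\mathcal R\|\|\Delta\|\le1/2$. Then $y=(\mathrm I+\mathcal R\Delta)^{-1}y^0$ satisfies
$$y_0=1,\qquad|y_t|\le2\rho^t,\qquad(\mathcal D+\Delta)y=0.$$

Put $z_t=\sum_{s>t}y_sx_s$. The last equation reads $y_t=-\mu x_t^\top z_t$. Hence $z_{t-1}=(\mathrm I-\mu x_tx_t^\top)z_t$, and so $z_0=\Gamma_{1:n}^\top z_n$. Consequently
$$1=|y_0|=\mu|(\Gamma_{1:n}x_0)^\top z_n|\le\sqrt\mu\,\|\Gamma_{1:n}x_0\|\cdot\frac{2\sqrt{2R}\,\rho^n}{1-\rho}.$$
This is the claim, with constants $K_g,\nu_g,c_g$ that depend on $g$.

The set $\{g\in\mathcal K_R:\lambda(g)\ge\ell\}$ is compact. Cover it by finitely many of the open sets $\{g':\max_{k\le K_g}|g_k'-g_k|<\nu_g/2\}$. Over this finite family, take $K=\max K_g$, $\nu=\min\nu_g/2$ and $c_0=\min c_g$. ∎

## Appendix B. Proofs for Section 3

### B.1 Sub-Gaussian inputs

**Lemma 9.** *For sub-Gaussian inputs, there is $C$ such that $\big\|\|x_0\|^2\big\|_k\le C(d+k)$ for all $d,k\ge1$. For each $\nu>0$, there is $c>0$ such that $\mathbb P(\|x_0\|^2>(1+\nu)d)\le\mathrm e^{-cd}$ for large $d$.*

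*Proof.* Let $T_n=\sum_{i=1}^n\|u_i\|^2$. By (3), $\mathbb E\mathrm e^{sT_n}\le\mathrm e^{Csn}$ for $0\le s\le s_0$, with some $s_0>0$. This gives the moment bound.

A shift-invariant event agrees almost surely with an event of the past and with an event of the future. The lower bound in A1, applied to it and its complement, shows that it has probability $0$ or $1$. So the input is ergodic and $T_n/n\to1$. For fixed $t>0$, the variables $\mathrm e^{tT_n/n}$ are bounded in $L^2$ for large $n$. Hence $\mathbb E\mathrm e^{tT_n/n}\to\mathrm e^t$.

Choose $t$ with $t\nu>2\log(2\chi)$, and then $n$ with $\mathbb E\mathrm e^{tT_n/n}\le2\mathrm e^t$. Applying (3) to blocks of length $n$ gives
$$\mathbb P(T_d>(1+\nu)d)\le\mathrm e^{-t(1+\nu)d/n}(2\chi\mathrm e^t)^{d/n+1}\le2\chi\mathrm e^t\,\mathrm e^{-t\nu d/(2n)}.\qquad∎$$

### B.2 Inputs satisfying A4

The next lemma is a truncation argument of the kind that is standard for stretched-exponential tails (Nagaev, 1969). It uses Potter's bound (Bingham et al., 1987, Theorem 1.5.6): for every $\epsilon>0$ and all sufficiently large $y,y'$,
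$$\psi(y)/\psi(y')\le2\max\{(y/y')^{\alpha+\epsilon},(y/y')^{\alpha-\epsilon}\}.$$

**Lemma 10.** *In the setting of Theorem 8, let $b=\mu^{-1/2}$, and let $\eta_0\in(0,2)$ satisfy $d\mu\le\eta_0$ for large $d$. Fix $\nu\in(0,1)$, $K$ and $L>0$. For $\tau>0$, let $x^{(3)}$ keep the entries of $x_0$ of modulus greater than $\tau b$, and let $T$ be the sum of $\psi(|u_i|)$ over them. For every sufficiently small $\tau$, the following hold for large $d$.*

*(i) For each fixed $\vartheta\in(0,1)$, $\mathbb E\mathrm e^{\vartheta T}\le2$.*

*(ii) There is an event $G$ with $\mathbb P(G^c)\le2\mathrm e^{-L\psi(b)}$ on which*
$$\mathcal E(x_0-x^{(3)})\le\eta_0+2\nu,\qquad\max_{1\le k\le K}|g_k(x_0)-g_k(x^{(3)})|\le2\sqrt\nu\,\{1+\mathcal E(x_0)\}.$$

*(iii) Condition (6) holds when $q$ is a positive constant multiple of $\psi(b)$. There are $\delta\in(0,1)$ and $c>0$ with $\mathbb P(\mathcal E(x_0)>2-\delta)\le\mathrm e^{-c\psi(b)}$.*

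*Proof.* The definition of $\psi$ gives $\mathbb P(\psi(|u_0|)\ge t)\le\mathrm e^{-t}$. So $\mathbb E\mathrm e^{\vartheta\psi(|u_0|)}<\infty$ for $\vartheta<1$. For large $d$, we also have $d\le2b^2$ and $b^{\alpha/2}\le\psi(b)=o(b^2)$.

(i) We have
$$\mathbb E[\mathrm e^{\vartheta\psi(|u_0|)};|u_0|>\tau b]\le C\mathrm e^{-(1-\vartheta)\psi(\tau b)/2}=o(1/d).$$
The claim follows from the last inequality in (3).

(ii) By Hölder's inequality, $\mathbb E[u_0^2\mathrm e^{\psi(|u_0|)/2}]<\infty$. Choose a large $M$ with
$$\chi\,\mathbb E[u_0^2\mathrm e^{\psi(|u_0|)/2};|u_0|>M]\le\nu/4.$$
Write $x_0=x^{(1)}+x^{(2)}+x^{(3)}$. Here $x^{(1)}$ keeps the entries of modulus at most $M$, and $x^{(2)}$ keeps those with modulus in $(M,\tau b]$.

Put $\sigma=2L\psi(b)\mu/\nu$. Since $\alpha<2$, Potter's bound gives $\sigma y^2\le\psi(y)/2$ on $[M,\tau b]$ when $\tau$ is small. Using $\mathrm e^t-1\le t\mathrm e^t$ and (3),
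$$\mathbb E\exp(\sigma\|x^{(2)}\|^2)\le\mathrm e^{\sigma d\nu/4}\le\mathrm e^{L\psi(b)}.$$
Therefore, for $y>0$,
$$\mathbb P(\mathcal E(x^{(2)})>y)\le\exp\{L\psi(b)(1-2y/\nu)\}.\tag{14}$$

Let $G$ be the event that
$$\mathcal E(x^{(2)})\le\nu,\qquad\mathcal E(x^{(1)})\le\eta_0+\nu,\qquad\max_{1\le k\le K}|g_k(x^{(1)})|\le\nu.$$
If $d\mu\to0$, the conditions on $x^{(1)}$ hold surely for large $d$, because $\mathcal E(x^{(1)})\le d\mu M^2$.

For i.i.d. inputs, $\mathbb E\mathcal E(x^{(1)})\le\eta_0$. By centering,
$$\mathbb Eg_k(x^{(1)})=d\mu\,(\mathbb E[u_0;|u_0|>M])^2\in[0,\nu/2].$$
Changing one input changes $\mathcal E(x^{(1)})$ and $g_k(x^{(1)})$ by at most $4\mu M^2$. By the bounded differences inequality, a deviation of $\nu/2$ from the mean has probability at most $2\exp\{-\nu^2b^2/(64M^4)\}=o(\mathrm e^{-L\psi(b)})$. Together with (14), this gives the bound on $\mathbb P(G^c)$.

On $G$, expanding $g_k(x_0)$ gives
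$$|g_k(x_0)-g_k(x^{(3)})|\le2\sqrt{\nu\mathcal E(x_0)}+\nu+\frac{2M\mathcal E(x_0)}{\tau b}.$$
The three terms come from the products involving $x^{(2)}$, from $g_k(x^{(1)})$, and from the products of $x^{(1)}$ with $x^{(3)}$. Since $b\to\infty$, (ii) follows.

(iii) Take $\nu=\delta=(2-\eta_0)/4$ and $K=L=1$. Potter's bound gives $\psi(yb)\ge c_\tau y^{\alpha/2}\psi(b)$ for all $y\ge\tau$, with $c_\tau>0$. By subadditivity of $t\mapsto t^{\alpha/4}$,
$$\mathcal E(x^{(3)})^{\alpha/4}\le\frac{T}{c_\tau\psi(b)}.\tag{15}$$
By (i), $\|T\|_k\le Ck$ for $k\ge1$. So (15) bounds $\|\mathcal E(x^{(3)})\|_{2q}$. Also (14) bounds $\|\mathcal E(x^{(2)})\|_{2q}$, and $\mathcal E(x^{(1)})\le2M^2$. This proves the second part of (6). The first part follows from $\psi(b)\ge b^{\alpha/2}$ and $d+1/\mu\le3b^2$.

Finally, on $G$ the inequality $\mathcal E(x_0)>2-\delta$ forces $\mathcal E(x^{(3)})>\delta$. The probability bound follows from (15), (i) and (ii). ∎

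**Lemma 11.** *We have $\alpha\mathrm e/2\le c_\alpha\le\alpha\mathrm e$ for $0<\alpha<2$. The upper bound is an equality if and only if $\alpha\le1$.*

*Proof.* For $a=(t,t)$ with $t^\alpha=\mathrm e$, we have $\lambda(r(a))=t^2$. This gives $c_\alpha\le\alpha\mathrm e$.

Now let $\lambda=\lambda(r(a))>1$ and $V=\sum_i|a_i|^\alpha$. Pad $a$ with zeros to form longer and longer windows, and use (5) and (7). This gives $\lambda\le\sum_ia_i^2\le V^{2/\alpha}$. Hence $V/\log\lambda\ge(\alpha/2)V/\log V\ge\alpha\mathrm e/2$.

Suppose $\alpha\le1$. Let $\rho\mathrm e^{\mathrm i\varphi}$ be a zero of $D_{r(a)}$ with $\rho=1/\lambda$. For $\Theta$ uniform on $[0,2\pi]$, put $Y_j=\sqrt2\,a_j\cos(j\varphi+\Theta)$. Then $\mathbb EY_iY_j=a_ia_j\cos((j-i)\varphi)$. Take the real part of the equation $D_{r(a)}(\rho\mathrm e^{\mathrm i\varphi})=0$, and keep only the pairs of opposite sign:
$$1=-\mathbb E\sum_{i<j}\rho^{j-i}Y_iY_j\le\rho\,\mathbb E\Big[\sum_iY_i^+\sum_jY_j^-\Big]\le\rho\,\mathbb E\Big(\frac12\sum_j|Y_j|^\alpha\Big)^{2/\alpha}\le\rho\,(V/2)^{2/\alpha}.$$
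The second inequality uses $\sum_jY_j^\pm\le(\sum_j(Y_j^\pm)^\alpha)^{1/\alpha}$ and the arithmetic–geometric mean inequality. The third is Minkowski's inequality in $L^{2/\alpha}$, with $\mathbb EY_j^2=a_j^2$. So $\lambda\le(V/2)^{2/\alpha}$, and
$$\frac V{\log\lambda}\ge\alpha\,\frac{V/2}{\log(V/2)}\ge\alpha\mathrm e.$$

Suppose $\alpha>1$, and take $a=(t,t,\epsilon)$ with $t^\alpha=\mathrm e$. Then $\lambda$ is the larger root of $\lambda^2-(t^2+t\epsilon)\lambda+t\epsilon=0$. As $\epsilon\downarrow0$,
$$\lambda=t^2+(t-1/t)\epsilon+o(\epsilon),\qquad V=2\mathrm e+o(\epsilon).$$
Since $t>1$, the ratio $V/\log\lambda$ falls below $\alpha\mathrm e$ for small $\epsilon>0$. ∎
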